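# Competing with Bounded Vertex Cover Bayesian Networks in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

An optimal Bayesian network with vertex cover number at most $k$ can be learned in time $n^{O(k)}$, and the problem is W[1]-hard in $k$. Inference in such a network is fast because its tree-width is at most $k$. We ask whether the hardness remains if the learner must compete with the score of this network, but only has to keep the *tree-width* of its own network at most $k$. We show that it disappears, up to an arbitrarily small loss. A network with tree-width at most $k$ and a $1-\varepsilon$ fraction of the target score can be found in time $g(k,\varepsilon)\,L\log^2 n$, where $L$ is the number of local scores in the input. Under standard assumptions, neither the loss nor the passage to tree-width can be avoided. We also give a fixed-parameter scheme that competes with all networks of feedback vertex number $k$, a class containing both trees and bounded vertex cover networks. For that class, in contrast, the width cannot be kept at $O(k)$ unless Gap-ETH fails.

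## 1 Introduction

Using a Bayesian network involves two hard problems: learning its structure from data [5] and performing inference in it [7]. Both are easy for trees [6, 10]. A bound on the tree-width keeps inference easy, but learning is NP-hard already at tree-width 2 [17].

Korhonen and Parviainen [18] proposed bounding the *vertex cover number* of the moralised graph instead. A bound of $k$ implies tree-width at most $k$, and they found an optimal network in time $4^kn^{2k+O(1)}$. They also proved the problem W[1]-hard, even with two parents per node, and asked for a graph parameter that avoids this barrier. Harviainen and Koivisto [13] later lowered the exponent to $k+O(1)$. Grüttemeier and Komusiewicz [12] strengthened the lower bound to W[2]-hardness and extended the algorithm to the dissociation number. They obtained fixed-parameter tractability for networks with at most $k$ arcs, but such networks leave all except $2k$ variables isolated.

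Approximation algorithms are known for networks of bounded in-degree [22] and for polytrees [14], with ratios that grow with the in-degree. There are also trade-offs between running time and approximation ratio for general networks [19]. To our knowledge, no earlier algorithm approaches the score of the best vertex cover $k$ network, keeps its inference guarantee, and has a running time whose exponent is independent of $k$.

### 1.1 Vertex Cover as a Benchmark

The vertex cover bound has two roles in [18]. It determines which networks the learner competes with, and it certifies that inference in the result is fast. The second role needs only the implied bound on the tree-width. This suggests a question:

> *How hard is it to find a network of tree-width at most $k$ that scores as well as every network of vertex cover number at most $k$?*

Optimising over either of the two classes answers the question, and both optimisation problems are hard. We show that the task between them is much easier.

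**Results: a fixed-parameter scheme with no loss in width.** Suppose the input lists $L$ parent sets, each of size at most $w$, and scores are measured relative to the empty network. In deterministic time
$$(k^w/\varepsilon)^{O(k)}\,L\log^2 n$$
we find a network of tree-width at most $k$ whose score is at least $1-\varepsilon$ times that of every network with vertex cover number at most $k$ (Theorem 5). One may assume $w\le k$, so no separate in-degree bound is needed. On a class of instances that includes the hard instances of [18], no score is lost at all (Corollary 7).

**Results: both relaxations are needed.** In general, reaching the target score exactly is W[1]-hard even if the output is unrestricted. Under the exponential time hypothesis (ETH), our exponent $O(k)$ on $1/\varepsilon$ is optimal up to a factor $O(\log k)$ (Theorem 8). If the output must have vertex cover number $O(k)$, then under Gap-ETH no constant fraction of the target can be reached in fixed-parameter time (Theorem 9).

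**Results: competing with trees at the same time.** Trees and bounded vertex cover networks are incomparable classes [18], but both have a small *feedback vertex number*. Liu and Willsky [20] used this parameter for Gaussian models, obtaining polynomial time for each fixed $k$. For arbitrary local scores, we give a fixed-parameter $(1-\varepsilon)$-scheme against this larger benchmark. For fixed $w$ and $\varepsilon$, its output has tree-width polynomial in $k$ (Theorem 11). Tree-width $O(k)$ is impossible under Gap-ETH (Theorem 12).

The algorithms draw on colour-coding and random separation [1, 3], the greedy analysis of facility location [8], greedy localisation as used for set packing [15], and shifting [2]. The main idea is to choose parent sets greedily while letting them overlap only in nodes already guessed to be parents in the target network. This keeps the width at $k$. If the greedy choices score poorly, they must have used a further parent of the target, which we can then guess among a bounded number of candidates.

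## 2 Preliminaries

**Networks and scores.** We identify a directed acyclic graph (DAG) on a set $N$ of $n\ge2$ nodes with its arc set $A$. The parent set of $v$ is $A_v$, and its *family* is $A_v\cup\{v\}$. For each node $v$, the input gives a list $\mathcal F_v$ of permitted parent sets, including $\emptyset$, with local scores $f_v(S)$. The score of a DAG is $f(A)=\sum_v f_v(A_v)$. We write $L=\sum_v|\mathcal F_v|$ and let $w\ge1$ bound the size of the listed sets. Arithmetic operations have unit cost.

As is usual for approximation [14, 22], we shift the scores so that $f_v(\emptyset)=0$. Thus $f(A)$ is the improvement over the empty network. We discard non-empty sets whose score is not positive. This is harmless, since emptying a parent set increases none of the parameters below. For node weights $b_v$ we write $b(Z)=\sum_{v\in Z}b_v$.

**Graph parameters.** The *moralised graph* $M_A$ is the undirected graph on $N$ obtained by making every family a clique. We write $\mathrm{tw}(A)$, $\tau(A)$ and $\mathrm{fvs}(A)$ for its tree-width, vertex cover number and feedback vertex number. The last is the least number of nodes whose deletion leaves a forest. For $\kappa\in\{\tau,\mathrm{fvs}\}$, let
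$$\mathrm{OPT}_\kappa(k)=\max\{f(A):\kappa(A)\le k\}.$$
Throughout, $k\ge2$ and $0<\varepsilon\le1/2$.

We use the following standard facts. Every graph satisfies $\mathrm{tw}\le\tau$, $\mathrm{fvs}\le\tau$ and $\mathrm{tw}\le\mathrm{fvs}+1$. Every clique lies in some bag of every tree-decomposition. A graph with $\nu$ vertices and tree-width at most $h$ has at most $h\nu$ edges.

**The core.** The *core* of a DAG is the set of nodes that have a child. The next lemma is a variant of the core–periphery decomposition of [18].

**Lemma 1.** *If $\tau(A)\le k$, then the core of $A$ has at most $2k$ nodes, every parent set has at most $k$ nodes, and $A$ has at most $k^w+k$ distinct non-empty parent sets.*

*Proof.* Let $X$ be a vertex cover of $M_A$ with $|X|\le k$. Each family is a clique, so it has at most one node outside $X$ and at most $k+1$ nodes in total. Hence nodes outside $X$ have all their parents in $X$, and each node in $X$ has at most one parent outside $X$. Finally, $X$ has at most $k^w$ non-empty subsets of size at most $w$. ∎

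## 3 Complexity Results

### 3.1 Fixed-parameter Algorithm

By Lemma 1, we may discard parent sets with more than $k$ nodes and assume $w\le k$.

We first divide the nodes into those that may serve as parents and those that will only be children. A *separation* is a sequence $(R_1,\dots,R_p)$ of disjoint subsets of $N$. We write $R$ for their union and say that the nodes of $R_i$ have *label* $i$.

**Lemma 2.** *Given $p_0\ge2$ and $0<\delta<1$, one can list $(p_0/\delta)^{O(p_0)}\log^2n$ separations, in total time $(p_0/\delta)^{O(p_0)}n\log^2 n$, with the following property. For all non-negative weights $b$ and all distinct nodes $y_1,\dots,y_p$ with $p\le p_0$, some listed separation $(R_1,\dots,R_p)$ satisfies*

(a) *$y_i\in R_i$ for all $i$, and*

(b) *$b(R\setminus\{y_1,\dots,y_p\})\le\delta\, b(N)$.*

*Proof.* We use standard hashing [11]. Let $m=\lceil6p_0^2/\delta\rceil$ and $\ell=\lceil\log_2n\rceil$, and take a prime $\pi$ between $m\ell$ and $2m\ell$. Number the nodes from $0$, and let $P_v$ be the polynomial over $\mathbb F_\pi$ whose coefficients are the $\ell$ binary digits of $v$. For $x,a\in\mathbb F_\pi$ with $a\ne0$, define
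$$\varphi(v)=(aP_v(x)\bmod\pi)\bmod m.$$
All values of $\varphi$ can be computed in $O(n)$ steps, since $P_v(x)=xP_{\lfloor v/2\rfloor}(x)+(v\bmod2)$. List $(\varphi^{-1}(j_1),\dots,\varphi^{-1}(j_p))$ for every such $\varphi$ and every sequence of at most $p_0$ distinct residues modulo $m$.

Choose $x$ and $a$ uniformly at random, and let $u\ne v$. We have $P_u(x)=P_v(x)$ with probability at most $\ell/\pi\le1/m$. Otherwise, $\varphi(u)=\varphi(v)$ requires $a(P_u(x)-P_v(x))$ to be congruent modulo $\pi$ to a non-zero multiple of $m$ of absolute value less than $\pi$. This holds for at most $2(\pi-1)/m$ values of $a$. Thus $u$ and $v$ collide with probability at most $3/m$.

Take $j_i=\varphi(y_i)$. These values fail to be distinct with probability at most $3p^2/(2m)\le1/4$. The expected weight of the other nodes that collide with some $y_i$ is at most $(3p/m)\,b(N)\le\delta b(N)/2$. By Markov's inequality, (b) fails with probability at most $1/2$. Hence some $\varphi$ gives the required separation. ∎

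Fix a separation. A *template* is a pair $(B,G)$, where $B$ is a DAG on the labels $[p]$ with in-degree at most $w$, and $G$ is a graph on $[p]$ containing $M_B$. The template describes the shape of the core.

A *guess* is a set $K\subseteq R$ with at most one node of each label. We identify the nodes of $K$ with their labels when speaking of $G$. For $I\subseteq[p]$, let $K_I$ be the set of nodes of $K$ with labels in $I$.

The procedure $\mathrm{Build}(K)$ starts with the empty DAG $A$ and an empty set $U$ of *used* nodes.

**Step 1.** For $i=1,\dots,p$, consider the pairs $(v,S)$ with $v\in R_i$ and $S\in\mathcal F_v$ such that

- $S\cup\{v\}\subseteq R\setminus U$,
- $S\cap K\subseteq K_{B_i}$, and
- $v\in K$ if $K$ has a node with label $i$.

If there is such a pair, choose one maximising $f_v(S)$, set $A_v=S$, and add $(S\cup\{v\})\setminus K$ to $U$.

**Step 2.** Repeat the following for $t$ rounds, where $t$ is specified later. Consider the sets $S\subseteq R\setminus U$ that occur in some list and for which $S\cap K$ is a clique of $G$. The empty set always qualifies. Choose one maximising the *gain*
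$$\sum_{v\notin R\,:\,S\in\mathcal F_v}\max\{0,\ f_v(S)-f_v(A_v)\}.$$
Set $A_v=S$ for every $v$ whose term is positive, and add $S\setminus K$ to $U$.

The width of the result is bounded whether or not the guess is correct.

**Lemma 3.** *The graph $A$ produced by $\mathrm{Build}(K)$ is a DAG with $\mathrm{tw}(A)\le\max\{\mathrm{tw}(G),w\}$. Moreover, $|U|\le(w+1)p+wt$, and $K\cup U$ is a vertex cover of $M_A$.*

*Proof.* Call the sets $S\cup\{v\}$ chosen in Step 1 and the sets $S$ chosen in Step 2 *blocks*. Each node of $U$ lies in exactly one block. Each block meets $K$ in a clique of $G$; in Step 1 this holds because $B_i\cup\{i\}$ is a clique of $M_B$.

A node of $U$ cannot have both a parent and a child. Nodes outside $K\cup U$ have no children. A directed cycle would therefore lie inside $K$, and its labels would form a cycle in $B$. So $A$ is acyclic. All parents lie in $K\cup U$, which is therefore a vertex cover. The bound on $|U|$ follows from the sizes of the blocks.

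Start with an optimal tree-decomposition of $G[K]$, or a single empty bag if $K=\emptyset$, and extend it as follows.

1. Attach each block as a new bag to an original bag containing its intersection with $K$.
2. For each $v\notin R$ with $A_v\ne\emptyset$, attach the bag $A_v\cup\{v\}$ to the block from which $v$ received its final parent set.
3. Attach a singleton bag for each remaining node.

Every family now lies in a bag. A node of $U$ occurs only in its block and in leaves attached to that block. A node of $K$ occurs in a new bag only if it also occurs in the bag to which that one was attached. Every other node occurs once. We thus have a tree-decomposition of $M_A$, and each new bag has at most $w+1$ nodes. ∎

Next we show that $\mathrm{Build}(K)$ scores well unless it uses up a core node of the target. Let $A^*$ be a DAG with core $Y=\{y_1,\dots,y_p\}$ and at most $q$ distinct non-empty parent sets, where $q\ge1$. Put $b_v=f_v(A^*_v)$. A separation and a template *fit* $A^*$ if $y_i\in R_i$ for all $i$ and, on identifying $y_i$ with $i$, we have $B=A^*[Y]$ and $G\supseteq M_{A^*}[Y]$.

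**Lemma 4.** *Suppose that the separation and template fit $A^*$, that $K\subseteq Y$, and that $\mathrm{Build}(K)$ ends with $U\cap Y=\emptyset$. Then*
$$f(A)\ \ge\ b(Y)+(1-e^{-t/q})\,b(N\setminus R).\tag{1}$$

*Proof.* The set $U$ only grows, so $Y\subseteq R\setminus U$ throughout the run. Every parent set of $A^*$ is contained in $Y$.

In iteration $i$ of Step 1, the pair $(y_i,A^*_{y_i})$ is eligible. Indeed, $A^*_{y_i}\cap K=K_{B_i}$, and $y_i$ is the only possible node of $K$ with label $i$. Step 1 therefore collects at least $b(Y)$.

In Step 2, let $\Delta=\sum_{v\notin R}(b_v-f_v(A_v))$ be the current deficit. Each parent set of $A^*$ is a clique of $M_{A^*}[Y]$, so it is eligible in every round. The gain of such a set $S$ is at least the sum of $b_v-f_v(A_v)$ over the nodes $v\notin R$ with $A^*_v=S$. Nodes with $A^*_v=\emptyset$ contribute at most $0$ to $\Delta$. So if $\Delta>0$, one of at most $q$ sets has gain at least $\Delta/q$.

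The deficit starts at $b(N\setminus R)$ and never increases. After $t$ rounds it is at most $(1-1/q)^t\,b(N\setminus R)$, which gives (1). ∎

Lemma 4 tells us where to look for the core. We run a search that starts from $K=\emptyset$. At each guess $K$, it calls $\mathrm{Build}(K)$ and records the resulting DAG. It then recurses on $K\cup\{u\}$ for each $u\in U$ whose label does not occur in $K$. The search has depth at most $p$, so it makes at most $((w+1)p+wt+1)^p$ calls.

*If the separation and template fit $A^*$, the search records a DAG satisfying (1).* To see this, take a largest visited guess $K\subseteq Y$. Suppose its set $U$ contained some $y_i$. Since $U\cap K=\emptyset$, label $i$ would be missing from $K$, and the search would visit $K\cup\{y_i\}$. This contradicts the choice of $K$, so Lemma 4 applies.

It remains to choose the parameters. Let $q=k^w+k$ and $t=\lceil q\ln(2/\varepsilon)\rceil$. Use the separations of Lemma 2 with $p_0=2k$ and $\delta=\varepsilon/2$. For each, try all templates in which $G$ consists of all pairs meeting a set $C\subseteq[p]$ with $|C|\le k$. Return the best DAG recorded by any of the searches.

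Each such $G$ has vertex cover $C$, so by Lemma 3 every recorded DAG has tree-width at most $k$. Let $A^*$ attain $\mathrm{OPT}_\tau(k)$, with vertex cover $X$. By Lemmas 1 and 2, some separation has $y_i\in R_i$ for all $i$ and $b(R\setminus Y)\le\frac\varepsilon2b(N)$. Taking $C$ to be the labels of $X\cap Y$ gives a fitting template. By (1), the returned DAG satisfies
$$f(A)\ \ge\ b(N)-b(R\setminus Y)-\tfrac\varepsilon2\,b(N)\ \ge\ (1-\varepsilon)\,\mathrm{OPT}_\tau(k).$$

There are $(k/\varepsilon)^{O(k)}\log^2n$ separations and at most $4^k(2k+1)^{2kw}$ templates for each. Each search makes $(k^w\log(2/\varepsilon))^{O(k)}$ calls. After equal parent sets have been grouped once by radix sorting, a call takes $p+t$ passes over the input, each in time $O(w^2L)$. We have proved the main result.

**Theorem 5.** *In deterministic time $(k^w/\varepsilon)^{O(k)}L\log^2n$, one can find a DAG $A$ with*
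$$f(A)\ge(1-\varepsilon)\,\mathrm{OPT}_\tau(k),\qquad\mathrm{tw}(A)\le k,\qquad\tau(A)=O\big(wk^w\log(1/\varepsilon)\big).$$

The method also preserves the width of a target whose tree-width is smaller than its vertex cover number.

**Corollary 6.** *Given also $1\le h\le k$, one can find in time $2^{O(k^2)}(k^w/\varepsilon)^{O(k)}L\log^2n$ a DAG $A$ with $\mathrm{tw}(A)\le h$ such that $f(A)\ge(1-\varepsilon)f(A^*)$ for every DAG $A^*$ with $\tau(A^*)\le k$ and $\mathrm{tw}(A^*)\le h$.*

*Proof.* Discard the parent sets with more than $h$ nodes, which no such $A^*$ uses. Let $G$ range over all graphs on $[p]$ of tree-width at most $h$; these can be listed in time $2^{O(k^2)}$. The choice $G=M_{A^*}[Y]$ gives a fitting template, and the rest of the argument is unchanged. ∎

Thus bounded tree-width learning itself has a fixed-parameter approximation scheme, with the vertex cover number of an optimal network as the parameter.

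Call an instance *two-layered* if no node that occurs in a listed parent set has a non-empty listed parent set of its own. The instances in the W[1]-hardness proof of [18] are two-layered, with scores $0$ and $1$.

**Corollary 7.** *On two-layered instances with integer scores at most $F\ge1$, one can find a DAG $A$ with $\mathrm{tw}(A)\le k$ and $f(A)\ge\mathrm{OPT}_\tau(k)$ in time $(k^w\log(2nF))^{O(k)}L$.*

*Proof.* Use $\delta=1/2$, and remove from each $R_i$ the nodes that occur in no listed set. This removes no core node, and now $b(R)=0$. With $t=\lceil q\ln(2nF)\rceil$, inequality (1) gives $f(A)\ge\mathrm{OPT}_\tau(k)-1/2$. Both scores are integers. ∎

Since $(\ln x)^j\le j!\,x$ for $x\ge1$, this is fixed-parameter time whenever $F$ is polynomial in $n$.

### 3.2 Lower Bounds

Corollary 7 removes the source of hardness identified in [18]. Acyclicity is a second source, and it survives any relaxation of the output class. Below, $g$ denotes an arbitrary computable function.

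We reduce from binary constraint satisfaction (2-CSP) with $m$ constraints over an alphabet $\Sigma$. This problem is W[1]-hard in $m$, since it includes clique [9]. Under ETH it has no algorithm with running time $g(m)|\Sigma|^{o(m/\log m)}$ (Marx [21]; see also [16, Theorem 1.4]).

**Theorem 8.** *The following hold for $w=2$, with no structural restriction on the output.*

(a) *Unless $\mathrm{FPT}=\mathrm W[1]$, no algorithm finds a DAG of score at least $\mathrm{OPT}_\tau(k)$ in time $g(k)\operatorname{poly}(n)$.*

(b) *Unless ETH fails, no algorithm, given $\varepsilon$, finds a DAG of score at least $(1-\varepsilon)\mathrm{OPT}_\tau(k)$ in time $g(k)(1/\varepsilon)^{o(k/\log k)}\operatorname{poly}(n)$.*

*Proof.* Take a 2-CSP instance with $s\le2m$ variables, each occurring in some constraint. Create a *value node* $(x,a)$ for each variable $x$ and each $a\in\Sigma$, and nodes $c_1,\dots,c_m,z_1,\dots,z_m$. The non-empty parent sets are as follows.

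- If constraint $j$ on variables $x,x'$ permits the pair $(a,a')$, then $c_j$ may take $\{(x,a),(x',a')\}$, with score $s+1$.
- Node $z_1$ may take $\{c_1\}$, and $z_j$ for $j>1$ may take $\{z_{j-1},c_j\}$, each with score $s+1$.
- Each value node may take $\{z_m\}$, with score $1$.

Put $k=4m$ and $\theta=2m(s+1)+s|\Sigma|-s$.

Given a satisfying assignment, leave its $s$ value nodes without parents and use them as the parents of the nodes $c_j$. Give every remaining node its non-empty parent set. The result is a DAG of score $\theta$. Its core has at most $s+2m\le k$ nodes and is a vertex cover. Hence $\mathrm{OPT}_\tau(k)\ge\theta$.

Conversely, consider any DAG of score at least $\theta$. It falls short of the sum of the best local scores by at most $s$. So all nodes $c_j$ and $z_j$ have parents, and at most $s$ value nodes have none. A parent of some $c_j$ is an ancestor of $z_m$, so it cannot take $\{z_m\}$. The nodes $c_j$ therefore use at most $s$ value nodes in total. They use at least one for each variable, hence exactly one, and these values satisfy every constraint.

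Comparing the score of the output with $\theta$ thus decides the 2-CSP instance, proving (a). Scores are integers, so an approximation with $1/\varepsilon=2\theta\le\operatorname{poly}(m)|\Sigma|$ also decides it, proving (b). ∎

The next bound rests on a theorem of Chalermsook et al. [4]. For a graph $\Gamma$, let $D_k$ be the largest number of edges induced by $k$ vertices. Assume Gap-ETH, in the randomised form of [4, Conjecture 2.5]. Then, for every constant $\rho>0$, no algorithm finds $k$ vertices inducing at least $\rho D_k$ edges in time $g(k)\operatorname{poly}(|\Gamma|)$.

The same holds if the algorithm may return up to $ck$ vertices, for any constant $c\ge1$. Indeed, if more than $k$ vertices are returned, a random $k$-subset keeps each edge with probability at least $1/(2c^2)$. The best such subset can be found by exhaustive search.

**Theorem 9.** *Assume Gap-ETH, and fix an integer $c\ge1$ and a constant $\rho>0$. Even for $w=2$, no algorithm finds in time $g(k)\operatorname{poly}(n)$ a DAG $A$ with $\tau(A)\le ck$ and $f(A)\ge\rho\,\mathrm{OPT}_\tau(k)$.*

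*Proof.* We use the construction of [18]. For $\Gamma=(V,E)$, let $N=V\cup E$, and let each $e\in E$ take its two endpoints as parents with score $1$. Then $\mathrm{OPT}_\tau(k)\ge D_k$. If $e$ has parents in $A$, every vertex cover of $M_A$ contains $e$ or both of its endpoints. So these $f(A)\ge\rho D_k$ edges span at most $2ck$ vertices of $\Gamma$, contradicting the result above. ∎

## 4 Bounded Feedback Vertex Number

We now compete with $\mathrm{OPT}_{\mathrm{fvs}}(k)$. If $X$ is a feedback vertex set of $M_A$, each family has at most two nodes outside $X$. Thus a node outside $X$ has at most one parent outside $X$, a node in $X$ has at most two, and we may assume $w\le k+1$.

The set $X$ can have arbitrarily many ancestors. We first cut most of them off at a small cost.

**Lemma 10.** *Let $X$ be a feedback vertex set of $M_{A^*}$ with $|X|\le k$, and let $d\ge1$ be an integer. By emptying some parent sets of $A^*$, one can obtain a DAG $A'$ with $f(A')\ge(1-1/d)f(A^*)$ in which $X$ and its ancestors number at most $k(2d+1)$.*

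*Proof.* The graph $A^*-X$ is a union of rooted trees. Group its nodes by depth modulo $d$, and empty the parent sets in the group with the least total score. Every directed path in $A'-X$ now has at most $d$ nodes. Each ancestor of $X$ outside $X$ lies on the maximal such path ending at a parent of a node in $X$. There are at most $2k$ of these paths. ∎

Set
$$\delta=\varepsilon/5,\qquad d=\lceil1/\delta\rceil,\qquad r=\lceil\delta^{-1}\ln(1/\delta)\rceil,\qquad q=k^w+1,\qquad t=\lceil2rq/\delta\rceil.$$
Consider each separation of Lemma 2 with $p_0=k(2d+1)$, and write $W=N\setminus R$.

A node of $W$ will take as parents a subset of $R$ from a small collection $\mathcal H$, together with at most one further node. For $v\in W$ and $u\in N\cup\{\bot\}$, define
$$\gamma_v(u)=\max\{f_v(H\cup\{u\}):H\in\mathcal H,\ H\cup\{u\}\in\mathcal F_v\},$$
where $H\cup\{\bot\}$ means $H$ and an empty maximum is $0$.

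The best choices of $u$ for different nodes may form cycles, so we reward $\mathcal H$ for offering each node many alternatives. Let $\Phi(\mathcal H)$ be the sum, over $v\in W$, of the $r$ largest entries of $\gamma_v$, padding with zeros if needed.

**Step 1.** For each non-empty $R_i$, choose $v\in R_i$ and $S\in\mathcal F_v$ with $S\subseteq R_1\cup\dots\cup R_{i-1}$ so as to maximise $f_v(S)$, and set $A_v=S$. The other nodes of $R$ get no parents.

**Step 2.** Start with $\mathcal H=\emptyset$. For $t$ rounds, add the candidate that increases $\Phi$ most. The candidates are the subsets of $R$ obtained from a listed parent set by deleting at most one node. A candidate may be chosen repeatedly.

**Step 3.** A *selection* assigns to each $v\in W$ at most one $u$ with $\gamma_v(u)>0$, so that the arcs $uv$ with $u\in W$ form no cycle. Find a selection of maximum total weight by Edmonds' branching algorithm [10], treating $R\cup\{\bot\}$ as a single root. Give each assigned node a parent set attaining $\gamma_v(u)$, and give the others no parents.

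We return the best network over all separations.

**Theorem 11.** *In deterministic time $(k/\varepsilon)^{O(k/\varepsilon)}\operatorname{poly}(L)$, one can find a DAG $A$ with*
$$f(A)\ge(1-\varepsilon)\,\mathrm{OPT}_{\mathrm{fvs}}(k)\qquad\text{and}\qquad\mathrm{fvs}(A)=O\big(wk^w\varepsilon^{-2}\log(1/\varepsilon)\big).$$

*Proof.* The running time follows from Lemma 2, since there are at most $(w+1)L$ candidates. Listing $R_1,\dots,R_p$ and then a topological order of the selection shows that $A$ is acyclic.

Let $Z$ be the union of the families chosen in Step 1 and the sets in $\mathcal H$. Then $|Z|\le(w+1)p+wt$. Every edge of $M_A-Z$ is a selected arc $uv$. These arcs are acyclic and have distinct heads, so $M_A-Z$ is a forest. This gives the bound on $\mathrm{fvs}(A)$.

For the score, apply Lemma 10 to an optimal DAG. Put $b_v=f_v(A'_v)$ and $\beta=f(A')\ge(1-\delta)\mathrm{OPT}_{\mathrm{fvs}}(k)$. Let $Y=\{y_1,\dots,y_p\}$ consist of $X$ and its ancestors in $A'$, in topological order. Take the separation that Lemma 2 provides for $Y$ and $b$. Each pair $(y_i,A'_{y_i})$ is eligible in Step 1, which therefore collects at least $b(Y)$.

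We claim that some selection has weight at least $b(W)-3\delta\beta$. This suffices, since it gives
$$f(A)\ge\beta-b(R\setminus Y)-3\delta\beta\ge(1-4\delta)\beta\ge(1-\varepsilon)\,\mathrm{OPT}_{\mathrm{fvs}}(k).$$

*Case 1: the final value of $\Phi$ is at least $2r\beta$.* Then $\sum_{v\in W}\max_u\gamma_v(u)\ge2\beta$. Let every node with a positive entry take its best one. The resulting cycles are disjoint, and each has at least two arcs. Removing the lightest arc of each cycle leaves a selection of weight at least $\beta$.

*Case 2: the final value is smaller.* Some round then increases $\Phi$ by at most $2r\beta/t\le\delta\beta/q$. We work with the values $\gamma_v$ at the start of that round; later rounds can only increase them.

For $v\in W$, put $H_v=A'_v\cap X$. Let $u_v$ be the parent of $v$ outside $X$ in $A'$, or $\bot$ if there is none. Let $\lambda_v$ be the $r$th largest entry of $\gamma_v$, and put
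$$a_v=\max\{\lambda_v,\gamma_v(u_v)\}.$$

Each $H_v$ is a candidate, because $X\subseteq R$. Adding it raises $\gamma_v(u_v)$ to at least $b_v$. This increases the contribution of $v$ to $\Phi$ by at least $b_v-a_v$: either $u_v$ is already among its $r$ best entries, or it can replace the last of them. No contribution decreases. There are at most $q$ distinct sets $H_v$, and each increases $\Phi$ by at most $\delta\beta/q$, by the greedy choice. Summing over these sets gives
$$\sum_{v\in W}a_v\ \ge\ b(W)-\delta\beta.\tag{2}$$

Now form $Q\subseteq W$ by including each node independently with probability $\delta$. Nodes of $Q$ select nothing. A node $v\in W\setminus Q$ with $a_v>0$ acts as follows.

- If $\gamma_v(u_v)\ge\lambda_v$, it selects $u_v$.
- Otherwise, it selects one of its $r$ best entries that lies in $Q\cup R\cup\{\bot\}$, if there is one.

A cycle in $W$ cannot contain a node of $Q$. All its arcs would therefore come from the first rule and belong to $A'$, which is acyclic. So this is a selection.

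In the second rule $\lambda_v>0$, so the $r$ best entries are distinct elements other than $v$. Independently of whether $v\in Q$, they all miss $Q\cup R\cup\{\bot\}$ with probability at most $(1-\delta)^r\le\delta$. Hence each $v$ obtains weight at least $a_v$ with probability at least $(1-\delta)^2$. By (2), the expected weight of the selection is at least
$$(1-2\delta)\big(b(W)-\delta\beta\big)\ \ge\ b(W)-3\delta\beta.$$
This proves the claim. ∎

The target in Theorem 11 has tree-width at most $k+1$, while the output may be much wider. Unlike in Theorem 5, a superlinear increase is unavoidable.

**Theorem 12.** *Assume Gap-ETH, and fix an integer $c\ge1$ and a constant $\rho>0$. Even for $w=3$, no algorithm finds in time $g(k)\operatorname{poly}(n)$ a DAG $A$ with $\mathrm{tw}(A)\le ck$ and $f(A)\ge\rho\,\mathrm{OPT}_{\mathrm{fvs}}(k)$.*

*Proof.* Let $\Gamma=(V,E)$ have at least one edge. Put $h=ck$ and $\mu=\lceil2h|V||E|/\rho\rceil$. The nodes are $V$, the *centres* $z_1,\dots,z_\mu$, and the pairs $(j,e)\in[\mu]\times E$. For $e=\{u,v\}$, the node $(j,e)$ may take the parent set $\{u,v,z_j\}$, with score $1$. There are no other non-empty parent sets.

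Take $k$ vertices $X\subseteq V$ inducing $D_k$ edges, and give $(j,e)$ its parents exactly when $e\subseteq X$. Deleting $X$ from the moralised graph leaves disjoint stars and isolated nodes. Thus $\mathrm{OPT}_{\mathrm{fvs}}(k)\ge\mu D_k$.

Let $A$ be as in the statement, and let $V_j$ be the set of neighbours of $z_j$ in $M_A$ that lie in $V$. Suppose $\mu'$ centres have $|V_j|>h$. Counting edges in the subgraph induced by these centres and $V$ gives
$$(h+1)\mu'\le h(\mu'+|V|),$$
so $\mu'\le h|V|$. The children of these centres contribute at most $h|V||E|\le\rho\mu D_k/2$ to the score.

Since $f(A)\ge\rho\mu D_k$, some centre with $|V_j|\le h$ has at least $\rho D_k/2$ children. Each child corresponds to a different edge of $\Gamma$ inside $V_j$. We have found at most $ck$ vertices inducing at least $\rho D_k/2$ edges, contradicting the result of [4] stated in Section 3.2. ∎

## 5 Discussion

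Bounded vertex cover networks offer a target score and a bound on the tree-width. We have shown that the same width, and all but an $\varepsilon$ fraction of the score, can be obtained in time nearly linear in the input for fixed $k$ and $\varepsilon$. The W[1]-hardness of [18] can therefore be bypassed while keeping the vertex cover number as the parameter. Relaxing only the output class or only the score is not enough.

The guarantee concerns the improvement over the empty network. For log-likelihood scores, it bounds the excess Kullback–Leibler divergence from the empirical distribution by $\varepsilon$ times the divergence that the target saves over the independent model. It is not a multiplicative bound on the divergence itself. Our running times also assume that the local scores are given. The dependence on $k$ is large, and we have not evaluated the algorithms experimentally.

Some questions remain. We do not know whether the order $k^w$ is necessary for the vertex cover number of the output, since Theorem 9 excludes only $O(k)$. We also do not know whether Corollary 7 extends to all instances with a prescribed node ordering, where the reduction of Theorem 8 no longer applies.
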